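# Embeddings of Curves and Moving Points without Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Har-Peled, and Yu proved that a random projection into $O(\varepsilon^{-2}\log(\omega/\varepsilon\delta))$ dimensions preserves, with probability $1-\delta$ and up to a factor of $1+\varepsilon$, the norms of all points on a curve of winding degree $\omega$. This extends the Johnson-Lindenstrauss lemma to moving points. In this paper we derive their theorem from the case of a single vector, using one application each of the Cauchy-Schwarz and Markov inequalities. The proof needs no nets, no chaining, and no intermediate projection. We also show that refining one estimate removes $\varepsilon$ from the logarithm.

## 1 Introduction

Random projection is a standard way of reducing the dimension of Euclidean data. Its analysis rests on the Johnson-Lindenstrauss (JL) lemma [5, 10]: after rescaling, the projection onto a random $k$-dimensional subspace changes the length of a fixed vector by more than a factor of $1\pm\varepsilon$ with probability at most $2e^{-\varepsilon^2k/2}$. A union bound then handles any finite set. When the data move, however, one projection has to serve a continuum of vectors, and the union bound is no longer available.

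Agarwal, Har-Peled, and Yu [2] showed that the number of vectors can be replaced by the *winding degree* $\omega$, the length of the path that their directions trace on the unit sphere. Their main result (Theorems 3 and 4 in [2]) is that $O(\varepsilon^{-2}\log(\omega/\varepsilon\delta))$ dimensions suffice for a curve, and hence $O(\varepsilon^{-2}\log(n\omega/\varepsilon\delta))$ for $n$ moving points, where $\delta$ is the failure probability. Their proof projects twice. The first projection is analyzed by chaining over an infinite sequence of nets, in the manner of Indyk and Naor [9], and leaves a dimension polynomial in $\omega/\varepsilon$. The length of the resulting curve is bounded by Markov's inequality. The second projection is analyzed by covering that curve with small cross-polytopes.

For Gaussian and subgaussian matrices, one can instead specialize an embedding theorem for arbitrary subsets of the sphere [6, 8, 13, 14]. This gives the better bound $O(\varepsilon^{-2}\log(\omega/\delta))$; see, e.g., Dirksen [6, Corollary 5.4]. These theorems rest on Gaussian comparison inequalities or generic chaining, and one still has to estimate the Gaussian width or the entropy of the curve. Smooth manifolds have been treated by net arguments, with bounds that involve curvature [3, 4]. Recently, Ebbens, Lu, and Munteanu [7] gave a short proof for polygonal curves using subspace embeddings, with a bound that depends on the number of vertices. It is natural to ask whether the theorem of [2] follows directly from the JL lemma for one vector. We show that it does.

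**Our results.** In Section 3 we prove both theorems of [2], for the same random projection and with the same bounds. The idea is as follows. Place a thin shell around the unit sphere of the target space, and a second shell twice as thick. A projected curve that starts in the thin shell and escapes from the thick one has to travel a definite distance outside the thin shell. But the expected length of the part of the curve outside the thin shell is exponentially small, since each single point is exponentially unlikely to land there.

The argument has two antecedents. Applying Markov's inequality to the length of the projected curve is already a step in [2]. Here we measure only the part outside the shell, and this makes the other steps unnecessary. Bounding the maximum of a random process by its starting point and its expected crossings of a level goes back to Rice [15], and Johnstone and Siegmund [11] used that method for tubes around spherical curves. Our argument can be viewed as an integrated form of it, which needs no crossing formula.

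In Section 4, which is not needed for the theorems of [2], we measure only the radial part of the motion. This gives an elementary proof, with explicit constants, of the bound $O(\varepsilon^{-2}\log(\omega/\delta))$ known from the general theory.

## 2 Preliminaries

**Embeddings.** All norms are Euclidean, and $0<\varepsilon,\delta<1$. We follow the terminology of [2]. A linear map $T$ is a *$D$-draft* of a set $\mathbb X\subseteq\mathbb R^d$, with *scaling parameter* $c>0$, if
$$\|x\|\le c\,\|Tx\|\le D\,\|x\|\qquad\text{for all }x\in\mathbb X .$$
It is a *$D$-embedding* of a set $P$ of moving points if it is a $D$-draft of $\{p(t)-q(t)\mid p,q\in P,\ t\in\mathbb R\}$. For a unit vector $u$, we write
$$\operatorname{err}_T(u)=\bigl|\,\|Tu\|-1\,\bigr| .$$

Throughout, $\mathfrak h$ is a uniformly random linear subspace of $\mathbb R^d$ of dimension $k\le d$, and $\downarrow_{\mathfrak h}$ is the orthogonal projection onto it. If a bound below asks for more than $d$ dimensions, take $k=d$, which causes no distortion. The only facts about $\downarrow_{\mathfrak h}$ that Section 3 uses are in the following lemma. It is standard, and we prove it only to keep the paper self-contained.

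**Lemma 1 (JL lemma for one vector [5, 10]).** *Let $T=\sqrt{d/k}\,\downarrow_{\mathfrak h}$, let $u$ be a unit vector, and let $0<\eta<1$. Then*
$$\mathbf E\,\|Tu\|^2=1\qquad\text{and}\qquad\Pr[\operatorname{err}_T(u)>\eta]\le 2e^{-k\eta^2/2}.$$

**Proof:** Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and let $Y=g_1^2+\dots+g_k^2$. By rotation invariance, $\|Tu\|^2$ is distributed as $X=(d/k)Y/\|g\|^2$. Since $X$ depends only on the direction of $g$, it is independent of $\|g\|$. Hence $\mathbf E[Y\mid X]=kX$, and in particular $\mathbf E X=1$.

For $t=\pm\eta$, set $\beta=(1+t)^2$ and $\lambda=(1-1/\beta)/2$. Jensen's inequality gives $\mathbf E\,e^{\lambda kX}\le\mathbf E\,e^{\lambda Y}=(1-2\lambda)^{-k/2}=\beta^{k/2}$. By Markov's inequality and $\ln\beta\le 2t$,
$$\Pr[\lambda X\ge\lambda\beta]\le(\beta e^{1-\beta})^{k/2}\le e^{-kt^2/2}.$$
As $\lambda$ has the sign of $t$, the two choices of $t$ bound the two tails. $\square$

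**Curves and winding degree.** The *winding degree* of a curve $\xi:\mathbb R\to\mathbb R^d$ is the arclength of its central projection $\xi(t)/\|\xi(t)\|$ on the unit sphere $\mathbb S^{d-1}$. The motion of $P$ has winding degree $\omega$ if all the curves $p(t)-q(t)$, for $p,q\in P$, have winding degree at most $\omega$. In asymptotic bounds we take $\omega$ and all logarithms to be at least $1$. The explicit bounds hold for every $\omega\ge0$.

Suppose $\xi$ has winding degree at most $\omega$. Parametrize its central projection at constant speed, including the limit points at its two ends. This gives a $1$-Lipschitz map $\gamma:[0,\omega]\to\mathbb S^{d-1}$ such that
$$\text{every point of }\xi\text{ is a scalar multiple of a point of }\gamma. \tag{1}$$
We use no other property of $\xi$, and we assume no smoothness. Being $1$-Lipschitz, $\gamma$ has a derivative of norm at most $1$ almost everywhere, and is the integral of that derivative.

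Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$, property (1) shows that for every linear map $T$,
$$\max_s\operatorname{err}_T(\gamma(s))\le\varepsilon/3\quad\Longrightarrow\quad T\text{ is a }(1+\varepsilon)\text{-draft of }\xi, \tag{2}$$
with scaling parameter $1/(1-\varepsilon/3)$.

**Remark.** As in the proofs of [2], the central projection is taken to be a single curve. If passages through the origin break it into $r$ curves, joining them by great-circle arcs gives (1) with $\omega+\pi(r-1)$ in place of $\omega$. Some dependence on $r$ is necessary, since $\xi$ could run out and back along any finite set of rays. For a nonzero polynomial curve there is no such loss: dividing the coordinates by their greatest common divisor gives a polynomial curve that avoids the origin, and a linear draft of it is also a draft of $\xi$.

## 3 Embedding of Curves and Moving Points

The following lemma passes from one vector to a whole curve.

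**Lemma 2.** *Let $\gamma:[0,\omega]\to\mathbb S^{d-1}$ be $1$-Lipschitz, and let $\eta,\rho>0$. Let $T$ be a random linear map such that $\mathbf E\|Tu\|^2\le1$ and $\Pr[\operatorname{err}_T(u)>\eta]\le\rho$ for every unit vector $u$. Then*
$$\Pr\Bigl[\max_s\operatorname{err}_T(\gamma(s))>2\eta\Bigr]\le\rho+\frac{\omega\sqrt\rho}{\eta}.$$

**Proof:** Call $s\in[0,\omega]$ *bad* if $\operatorname{err}_T(\gamma(s))>\eta$, and let
$$L=\int_0^\omega\mathbf 1[s\text{ is bad}]\,\|T\gamma'(s)\|\,ds$$
be the length of the bad part of the curve $T\gamma$. By Fubini's theorem and the Cauchy-Schwarz inequality,
$$\mathbf E L\le\int_0^\omega\sqrt{\Pr[s\text{ is bad}]\cdot\mathbf E\|T\gamma'(s)\|^2}\;ds\le\omega\sqrt\rho .$$

Suppose that $0$ is not bad and that $\operatorname{err}_T(\gamma(b))>2\eta$ for some $b$. By continuity, there is a last $a<b$ that is not bad. All of $(a,b]$ is bad, so
$$L\ge\|T\gamma(b)-T\gamma(a)\|\ge\operatorname{err}_T(\gamma(b))-\operatorname{err}_T(\gamma(a))>\eta .$$
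The probability in the lemma is therefore at most $\Pr[0\text{ is bad}]+\Pr[L>\eta]$. By Markov's inequality, this is at most $\rho+\omega\sqrt\rho/\eta$. $\square$

The two theorems of [2] now follow by substitution.

**Theorem 1.** *Let $\xi$ be a curve in $\mathbb R^d$ of winding degree at most $\omega$, and let*
$$k\ge\frac{144}{\varepsilon^2}\ln\frac{2+9\omega/\varepsilon}{\delta}.$$
*With probability at least $1-\delta$, the projection $\downarrow_{\mathfrak h}$ is a $(1+\varepsilon)$-draft of $\xi$ with scaling parameter $\sqrt{d/k}/(1-\varepsilon/3)$. In particular, $k=O(\varepsilon^{-2}\log(\omega/\varepsilon\delta))$ suffices.*

**Proof:** By Lemma 1, the map $T=\sqrt{d/k}\,\downarrow_{\mathfrak h}$ satisfies the hypotheses of Lemma 2 with $\eta=\varepsilon/6$ and $\rho=2e^{-k\varepsilon^2/72}$. Hence the hypothesis of (2) fails with probability at most
$$\rho+6\omega\sqrt\rho/\varepsilon\le(2+9\omega/\varepsilon)\,e^{-k\varepsilon^2/144}\le\delta.\qquad\square$$

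**Theorem 2.** *Let $P$ consist of $n$ points in $\mathbb R^d$ whose motion has winding degree $\omega$. For a suitable $k=O(\varepsilon^{-2}\log(n\omega/\varepsilon\delta))$, and for all larger $k$, the projection $\downarrow_{\mathfrak h}$ is a $(1+\varepsilon)$-embedding of $P$ with probability at least $1-\delta$.*

**Proof:** Apply Theorem 1, with $\delta/n^2$ in place of $\delta$, to each curve $p(t)-q(t)$, and add up the failure probabilities. The scaling parameter is the same for all pairs. $\square$

**Remark.** Lemma 2 uses neither rotation invariance nor independence of rows. Any random linear map with $\mathbf E\|Tu\|^2\le 1$ and
$$\Pr[\operatorname{err}_T(u)>\varepsilon/6]\le\min\bigl\{\delta/2,\ (\varepsilon\delta/(12\omega))^2\bigr\}$$
for all unit vectors $u$ is a $(1+\varepsilon)$-draft of $\xi$ with probability at least $1-\delta$. Thus the same proof applies to random sign matrices [1] and sparse JL transforms [12].

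## 4 Better Embedding via Radial Speed

The proof of Lemma 2 charges for all of the motion of $T\gamma$, although only radial motion changes the error. For a random projection, the expected radial speed is $O(1/\sqrt k)$, even conditioned on the point being bad. This leads to a sharper bound.

**Lemma 3.** *Let $\gamma:[0,\omega]\to\mathbb S^{d-1}$ be $1$-Lipschitz, let $T=\sqrt{d/k}\,\downarrow_{\mathfrak h}$, and let $0<\tau<1$. Then*
$$\Pr\Bigl[\max_s\operatorname{err}_T(\gamma(s))>\tau\Bigr]\le 2e\,\bigl(1+\omega\tau\sqrt{2k}\bigr)\,e^{-k\tau^2/2}.$$

**Proof:** We may assume that $d\ge2$ and $k\tau^2>1$, since otherwise the claim is trivial. Set $\eta=\tau-1/(k\tau)$, and call $s$ bad if $\operatorname{err}_T(\gamma(s))>\eta$. Since $k\eta^2\ge k\tau^2-2$, Lemma 1 shows that each $s$ is bad with probability at most $\rho=2e\cdot e^{-k\tau^2/2}$. The function $f(s)=\|T\gamma(s)\|$ is Lipschitz. In place of $L$, consider
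$$L^*=\int_0^\omega\mathbf 1[s\text{ is bad}]\,|f'(s)|\,ds .$$

Fix $s\in(0,\omega)$ at which $\gamma$ is differentiable. Let $u=\gamma(s)$, and let $B$ be the event that $s$ is bad. Almost surely $Tu\ne0$. Then the unit vector $w=Tu/\|Tu\|$ lies in $\mathfrak h$, and so
$$f'(s)=\langle w,T\gamma'(s)\rangle=\sqrt{d/k}\,\langle w,\gamma'(s)\rangle .$$
Let $R$ be an orthogonal map that fixes $u$. Replacing $\mathfrak h$ by $R\mathfrak h$ preserves the distribution of $\mathfrak h$ and the event $B$, and it replaces $w$ by $Rw$. Hence $\mathbf E[\mathbf 1_B\langle w,v\rangle^2]$ is the same for all unit vectors $v\perp u$. Summing over an orthonormal basis of $u^\perp$ shows that this common value is at most $\rho/(d-1)$. Since $\gamma$ lies on the sphere, $\gamma'(s)\perp u$, and the Cauchy-Schwarz inequality gives
$$\mathbf E\bigl[\mathbf 1_B|f'(s)|\bigr]\le\sqrt{\Pr[B]\cdot\mathbf E[\mathbf 1_Bf'(s)^2]}\le\rho\sqrt{\frac{d}{k(d-1)}}\le\rho\sqrt{2/k}.$$
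Therefore $\mathbf EL^*\le\omega\rho\sqrt{2/k}$.

If $0$ is not bad and $\operatorname{err}_T(\gamma(b))>\tau$, choose $a$ as in Lemma 2. Then $L^*\ge|f(b)-f(a)|>\tau-\eta=1/(k\tau)$. By Markov's inequality, the probability in the lemma is at most $\rho+k\tau\,\mathbf EL^*\le\rho\,(1+\omega\tau\sqrt{2k})$. $\square$

**Theorem 3.** *The conclusion of Theorem 1 holds whenever $k\ge36\,\varepsilon^{-2}\ln(7(1+\omega)/\delta)$, and that of Theorem 2 holds whenever $k\ge36\,\varepsilon^{-2}\ln(7n^2(1+\omega)/\delta)$.*

**Proof:** For all $x\ge0$ we have $\sqrt2\,x\,e^{-x^2/4}\le2/\sqrt e$. Taking $x=\tau\sqrt k$ and noting that $2e<4\sqrt e<7$, we see that the bound in Lemma 3 is at most $7(1+\omega)e^{-k\tau^2/4}$. The first claim follows from (2) with $\tau=\varepsilon/3$. The second follows from the first as in Theorem 2. $\square$

## 5 Conclusions

We have shown that the JL lemma for curves and moving points is a direct consequence of the lemma for one vector: it suffices to bound the expected length of the badly embedded part of the curve. For random projections, the resulting tail bound has the same exponential factor $e^{-k\tau^2/2}$ as the one-vector bound of Lemma 1.

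The argument relies on a curve being one-dimensional, and it does not reprove the separate results of [2] on surfaces. A surface can leave the thick shell along a narrow spike of very small area, so a bound on the expected bad area is not enough. It would be interesting to find an equally direct argument for that case.
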